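# Constraint aggregation in polylogarithmically many steps under a KKT error bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constraint aggregation methods see a large system of inequalities only through single inequalities, obtained by weighting each constraint with its violation at a chosen point. This is the information carried by the value and gradient of the quadratic penalty. We show that it suffices to reach accuracy $\varepsilon$ in a number of operations polynomial in $\log(1/\varepsilon)$, for convex problems whose KKT system satisfies an error bound with known constants.

For linear inequalities we penalize all tail averages of the trajectory. With exact subproblems and any fixed parameter, this gives the contraction factor of the proximal method of multipliers. An implementable version uses $O((1+\kappa)\log^{5/2}(1/\varepsilon))$ aggregates, where $\kappa$ is the condition number of the error bound. For strongly convex quadratic programs with a known Slater point, a variant converges linearly with bounded memory. A polylogarithmic bound also holds for convex constraints with Lipschitz derivative and bounded multipliers.

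**Key words:** constraint aggregation, quadratic penalty, proximal point method, method of multipliers, error bounds, oracle complexity.

## 1 Introduction

The subject of this paper is the convex program

$$\min_{x\in X} f(x) \tag{1}$$

under the constraints

$$Ax\le b, \tag{2}$$

where $A\ne0$ is an $m\times n$ matrix with a very large number of rows. We put $f=+\infty$ outside $X$. We assume that the resulting function is closed, proper and convex, and that the problem has a Karush–Kuhn–Tucker (KKT) point.

The *constraint aggregation principle* of Ermoliev, Kryazhimskii and Ruszczyński [1] replaces (2) by the single inequality $\langle[Aa-b]_+,Ax-b\rangle\le0$. We call its left-hand side the *aggregate* at the point $a$. In terms of the quadratic penalty

$$\varphi(x)=\tfrac12|[Ax-b]_+|^2,$$

the aggregate equals $2\varphi(a)+\langle\nabla\varphi(a),x-a\rangle$. Our algorithms access the problem through two operations only. They may form the aggregate at any $a\in\mathbf R^n$, and they may make a *proximal step*, which evaluates the proximal mapping of a positive multiple of $f$. They never see an individual residual or multiplier.

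Methods of this kind are known to be slow. Davidson [2] combined aggregation with proximal steps in which the weight $\tau_k$ of the objective tends to zero, and obtained the rate $O(1/k)$ for sharp minima. For a related two-halfspace method with a strongly convex objective, Pang [3] proved the rate $O(1/k)$ in objective value and showed that it is attained. Accelerated penalty and bilevel methods [4, 5] have better estimates, but these are still powers of $1/\varepsilon$.

At a sharp minimum, geometric reduction of the parameters is a familiar route to linear convergence [6]. It does not cover such a basic problem as projection onto a polyhedron. Cutting-plane methods do cover it, but at the price of a factor $n$.

Methods that keep one multiplier per constraint behave much better. The proximal method of multipliers converges linearly under an error bound for the KKT system [7, 8]. Restarted primal-dual methods solve linear programs in $O(\kappa\log(1/\varepsilon))$ matrix-vector products, with $\kappa$ a condition number of that system [9].

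For linear *equations* the multipliers can be eliminated, since they are proportional to the residual at the average of the iterates; see Malitsky [10]. For inequalities the truncation in the update $y\leftarrow[y+\tau(Ax-b)]_+$ destroys this identity. Slack variables do not help, because they require the individual residuals. The question is whether aggregating inequalities discards information that fast convergence needs.

Under the KKT error bound we show that it does not.

- With exact subproblems and any fixed $\tau>0$, our method has the classical contraction factor of the proximal method of multipliers (Theorem 1).
- When the constants are known, $O((1+\kappa)\log^{5/2}(1/\varepsilon))$ operations suffice (Theorem 2). The linear dependence on $\kappa$ is optimal.
- With strong convexity, a known Slater point and a uniform version of the error bound, the convergence is linear in the number of operations and the memory is bounded (Theorem 3).
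- For nonlinear convex constraints with Lipschitz derivative and bounded multipliers, polylogarithmically many penalty gradients still suffice (Theorem 4).

The dimensions enter these estimates only through the stated constants. We know of no earlier dimension-free polylogarithmic bound in this model, even for projection onto a polyhedron.

The idea is as follows. The multiplier update is Lindley's recursion [11], whose solution is the componentwise *maximum* of the truncated tail sums of the residuals. Aggregates do not give this maximum. They do give the *sum* of the same terms, and we prove that the sum works equally well. Truncating only after summation is borrowed from dual averaging [12], and starting a new sum at each step resembles a device from online learning [13]. The analysis follows the pattern of Bregman proximal methods [14], with a distance that changes at every step.

Sections 2 and 3 treat the exact method, and section 4 counts operations. Section 5 deals with nonlinear constraints. Section 6 contains two examples.

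## 2 Tail aggregation method

### 2.1 Definition of the algorithm TAM

Fix $\tau>0$ and $x^0\in\mathbf R^n$. Given $x^0,\dots,x^k$, put

$$P_k(x)=\tau^2\sum_{j=0}^k(k-j+1)^2\,\varphi\!\left(\frac{x^{j+1}+\dots+x^k+x}{k-j+1}\right).$$

The term with $j=k$ is $\tau^2\varphi(x)$. The *tail aggregation method* (TAM) takes for $x^{k+1}$ an exact or approximate minimizer of

$$\Psi_k(x)=\tau f(x)+\tfrac12|x-x^k|^2+P_k(x). \tag{3}$$

One gradient of $P_k$ costs $k+1$ aggregates.

The following quantities appear only in the analysis:

$$u_k^j=\tau\sum_{l=j+1}^k(Ax^l-b),\qquad H_k(w)=\tfrac12\sum_{j=0}^k|[u_k^j+w]_+|^2,\qquad y^k=\nabla H_k(0)=\sum_{j=0}^k[u_k^j]_+ .$$

Note that $u_k^k=0$ and $y^0=0$. We write $z^k=(x^k,y^k)$. Since $P_k(x)=H_k(\tau(Ax-b))$, the gradient of $P_k$ has Lipschitz constant $(k+1)\tau^2|A|^2$.

### 2.2 Convergence analysis

Let $\rho$ denote Euclidean distance, with $\rho(\cdot,\emptyset)=+\infty$. Let $N(y)$ be the normal cone to $\mathbf R^m_+$ at $y$. For $z=(x,y)$ with $y\ge0$, the KKT residual is

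$$r(z)=\left(\rho^2(-A^Ty,\partial f(x))+\rho^2(Ax-b,N(y))\right)^{1/2}.$$

Its zero set is $\mathcal Z^*=\mathcal X^*\times\mathcal Y^*$, the product of the sets of optimal solutions and optimal multipliers. The optimal value is $f_*$.

For $y\ge0$ define

$$D_k(y)=\sup_w\,[\langle y,w\rangle-H_k(w)]+H_k(0),\qquad V_k(z)=\left(|x-x^k|^2+2D_k(y)\right)^{1/2}.$$

In the next two lemmas the points $x^1,\dots,x^k$ are arbitrary.

**Lemma 1.** *The function $V_k$ is 1-Lipschitz on $\mathbf R^n\times\mathbf R^m_+$, and*

$$|z-z^k|/\sqrt{k+1}\le V_k(z)\le|z-z^k|. \tag{4}$$

*If $y=\nabla H_k(w)$, then $\rho^2(w,N(y))\le2D_k(y)$.*

**Proof.** The functions $H_k$ and $D_k$ are separable, so first consider one coordinate. Let $\bar u=\max_ju_k^j$. Then $\bar u\ge0$, because $u_k^k=0$.

The derivative $H_k'(w)=\sum_j[u_k^j+w]_+$ vanishes for $w\le-\bar u$. It maps $[-\bar u,\infty)$ onto $[0,\infty)$ with slopes between $1$ and $k+1$. Let $\omega$ be the inverse of this map. Its slopes lie between $1/(k+1)$ and $1$, and $\omega(y^k)=0$ since $0\ge-\bar u$.

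The supremum defining $D_k(y)$ is attained at $\omega(y)$. Hence

$$D_k(y)=\int_{y^k}^y\omega,\qquad \omega(y)^2=\int_{y^k}^y2\omega\omega'\le2D_k(y).$$

The bounds on the slopes give (4) after summation over the coordinates. The gradient of $V_k^2/2$ is $(x-x^k,\omega(y))$, and its norm is at most $V_k$. This gives the Lipschitz property.

Finally, let $y=\nabla H_k(w)$. In a coordinate with $y>0$ we have $w=\omega(y)$. In a coordinate with $y=0$ we have $w\le-\bar u=\omega(0)$. Thus $w-\omega(y)\in N(y)$, which proves the last claim. ∎

Our merit function is $e_k=\min_{z\in\mathcal Z^*}V_k(z)$. It satisfies

$$\rho(x^k,\mathcal X^*)\le e_k\le\rho(z^k,\mathcal Z^*). \tag{5}$$

**Lemma 2.** *Let $\hat x$ minimize $\Psi_k$. Put $\hat w=\tau(A\hat x-b)$, $\hat y=\nabla H_k(\hat w)$ and $\hat z=(\hat x,\hat y)$. Then*

$$\max\{|\hat x-x^k|,\ \tau r(\hat z)\}\le e_k. \tag{6}$$

*If $x^{k+1}=\hat x$, then $z^{k+1}=\hat z$ and*

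$$e_{k+1}^2\le e_k^2-\tau^2r^2(z^{k+1}). \tag{7}$$

*For an arbitrary $x^{k+1}$,*

$$e_{k+1}\le\rho(\hat z,\mathcal Z^*)+\left(2\Psi_k(x^{k+1})-2\Psi_k(\hat x)\right)^{1/2}. \tag{8}$$

**Proof.** The optimality condition for $\hat x$ is

$$x^k-\hat x-\tau A^T\hat y\in\tau\partial f(\hat x). \tag{9}$$

Together with Lemma 1 it gives $\tau r(\hat z)\le V_k(\hat z)$. Clearly also $|\hat x-x^k|\le V_k(\hat z)$.

Put $w=\tau(Ax^{k+1}-b)$. Then $H_{k+1}(v)=H_k(w+v)+\frac12|[v]_+|^2$. It follows that $y^{k+1}=\nabla H_k(w)$ and

$$D_{k+1}(y)\le D_k(y)-\langle y,w\rangle+H_k(w)-H_k(0).$$

Since $D_k(\hat y)=\langle\hat y,\hat w\rangle-H_k(\hat w)+H_k(0)$, this can be written as

$$D_{k+1}(y)\le D_k(y)-D_k(\hat y)+H_k(w)-H_k(\hat w)+\langle\hat y,\hat w\rangle-\langle y,w\rangle. \tag{10}$$

Let $z^*=(x^*,y^*)\in\mathcal Z^*$. By (9), the monotonicity of $\partial f$ and complementarity,

$$\langle x^k-\hat x,\hat x-x^*\rangle\ge\tau\langle\hat y-y^*,A(\hat x-x^*)\rangle\ge\langle\hat y-y^*,\hat w\rangle .$$

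The left-hand side equals $\frac12(|x^k-x^*|^2-|\hat x-x^k|^2-|\hat x-x^*|^2)$. For the choice $x^{k+1}=\hat x$, inequality (10) with $y=y^*$ therefore gives

$$V_{k+1}^2(z^*)\le V_k^2(z^*)-V_k^2(\hat z).$$

This proves (7). It also shows that $V_k(\hat z)\le e_k$, which does not involve $x^{k+1}$. Hence (6) holds.

Now let $x^{k+1}$ be arbitrary. By (9), $\hat x$ minimizes the 1-strongly convex function $\tau f(x)+\frac12|x-x^k|^2+\tau\langle\hat y,Ax-b\rangle$. Using this, and then (10) with $y=\hat y$, we get

$$\Psi_k(x^{k+1})-\Psi_k(\hat x)\ge\tfrac12|x^{k+1}-\hat x|^2+H_k(w)-H_k(\hat w)-\langle\hat y,w-\hat w\rangle\ge\tfrac12V_{k+1}^2(\hat z).$$

Since $V_{k+1}$ is 1-Lipschitz, (8) follows. ∎

In particular, the exact method satisfies $\sum_{k\ge1}r^2(z^k)\le e_0^2/\tau^2$ without any regularity assumption.

## 3 Regular case

**Definition 1.** *The problem is $(\gamma,R)$-regular, where $\gamma,R>0$, if for all $z\in\mathbf R^n\times\mathbf R^m_+$*

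$$\min\{R,\ \rho(z,\mathcal Z^*)\}\le\gamma\,r(z).$$

This is the usual hypothesis of the theory of multiplier methods, written so that the radius is explicit. Indeed, suppose as in [8] that

$$\rho(z,\mathcal Z^*)\le\gamma_0r(z)\quad\text{whenever } r(z)\le\delta_0 . \tag{11}$$

Then Definition 1 holds for every $R$, with $\gamma=\max\{\gamma_0,R/\delta_0\}$.

By Robinson's theorem [15], a multifunction whose graph is a finite union of polyhedra is locally upper Lipschitz. Hence (11) holds whenever $f$ is piecewise linear-quadratic with polyhedral domain. Every solvable linear or convex quadratic program is therefore regular. Neither uniqueness nor strict complementarity is needed.

**Theorem 1.** *Let problem (1)–(2) be $(\gamma,R)$-regular, and let $\rho((x^0,0),\mathcal Z^*)\le R$. For every $\tau>0$, the exact method satisfies*

$$\rho(x^k,\mathcal X^*)\le R\left(\frac{\gamma}{\sqrt{\gamma^2+\tau^2}}\right)^k,\qquad k=0,1,\dots$$

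**Proof.** By (5) and (7), $e_{k+1}\le\min\{R,\rho(z^{k+1},\mathcal Z^*)\}\le\gamma r(z^{k+1})$. Substituting this into (7) gives $(1+\tau^2/\gamma^2)e_{k+1}^2\le e_k^2$. It remains to apply (5). ∎

This is the factor obtained in [7, 8] for the method that keeps all $m$ multipliers. In contrast with [2], the weight of the objective never decreases.

## 4 Complexity estimates

Throughout this section $\kappa=\gamma|A|$ and $0<\varepsilon<R$. The algorithms are given $\gamma$, $R$ and $|A|$. An upper bound may be used in place of $|A|$.

### 4.1 General convex objective

We solve (3) by the accelerated proximal gradient method FISTA, using the following estimate [16, Theorem 10.34]. Let $\Psi$ be the sum of a closed proper convex function and a convex function with $\Lambda$-Lipschitz gradient, and let $\hat x$ minimize $\Psi$. Then $I\ge1$ iterations started at $x$ give a point $x'$ with

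$$\Psi(x')-\Psi(\hat x)\le2\Lambda|x-\hat x|^2/(I+1)^2. \tag{12}$$

For (3) we take $P_k$ as the smooth part. One iteration then costs one proximal step and $k+1$ aggregates.

**Theorem 2.** *Let problem (1)–(2) be $(\gamma,R)$-regular, and let $\rho((x^0,0),\mathcal Z^*)\le R$. Take $\tau=4\gamma$, and compute $x^{k+1}$ by $\lceil32\kappa\sqrt{k+1}\rceil$ iterations of FISTA started at $x^k$. Then $e_{k+1}\le e_k/2$ for all $k$.*

*Consequently, for $\ell=\lceil\log_2(R/\varepsilon)\rceil$ we have $\rho(x^\ell,\mathcal X^*)\le\varepsilon$. Computing $x^\ell$ takes at most $(32\kappa+1)\ell^{3/2}$ proximal steps and $(32\kappa+1)\ell^{5/2}$ aggregates.*

**Proof.** Suppose that $e_k\le R$, which is true for $k=0$. By (6), $\gamma r(\hat z)\le e_k/4<R$. Regularity then gives $\rho(\hat z,\mathcal Z^*)\le e_k/4$.

Apply (12) with $\Lambda=16\kappa^2(k+1)$ and $|x^k-\hat x|\le e_k$. The last term of (8) is then at most $8\kappa\sqrt{k+1}\,e_k/(I+1)\le e_k/4$. Hence $e_{k+1}\le e_k/2$. The operation counts follow by summing over $k<\ell$. ∎

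### 4.2 Linear rate with bounded memory

The extra logarithms in Theorem 2 come from the growing number of tails. We now limit this number by periodically moving a part of the multiplier into the objective. Only a part that certainly does not exceed an optimal multiplier will be moved.

Let $f$ be $\mu$-strongly convex, and let $x^*$ be the solution. Call $p\in\mathbf R^m_+$ *safe* if the set $\mathcal Y_p^*=\{y\in\mathcal Y^*:y\ge p\}$ is nonempty. The *shifted problem* has the objective $f(x)+\langle p,Ax-b\rangle$ and the constraints (2). Its proximal steps require only the $n$-vector $A^Tp$.

For safe $p$, the KKT set of the shifted problem is

$$\mathcal Z_p^*=\{x^*\}\times(\mathcal Y_p^*-p).$$

Indeed, these pairs satisfy its KKT conditions, so $x^*$ is its unique solution. Conversely, if $y$ is one of its multipliers, then $p+y\in\mathcal Y^*$, because $\langle p,Ax^*-b\rangle=0$.

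**Definition 2.** *The problem is uniformly $(\gamma,R)$-regular if the shifted problem is $(\gamma,R)$-regular for every safe $p$.*

Let $\mathcal L(x,y)=f(x)+\langle y,Ax-b\rangle$, and let $\psi(y)=f_*-\min_x\mathcal L(x,y)$ be the dual gap.

**Assertion.** *Let $f$ be $\mu$-strongly convex, and let $R>0$.*

*(a) If $\mathcal Y^*=\{y^*\}$ and $\psi(y)\ge\frac\nu2|y-y^*|^2$ for some $\nu>0$ and all $y\ge0$, then the problem is uniformly $(\gamma,R)$-regular with $\gamma=2/\min\{\mu,\nu\}$.*

*(b) If $f$ is piecewise linear-quadratic with polyhedral domain, then the problem is uniformly $(\gamma,R)$-regular for some $\gamma$.*

**Proof.** Let $p$ be safe, and let $r<\infty$ be the residual of $z=(x,y)$ in the shifted problem. There are vectors $v,v'$ with

$$v\in\partial f(x)+A^T(p+y),\qquad Ax-b+v'\in N(y),\qquad |v|^2+|v'|^2=r^2 .$$

Let $y^*$ be the point of $\mathcal Y_p^*$ nearest to $p+y$, and put $d=|p+y-y^*|$. Since $y^*-p\ge0$,

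$$\mathcal L(x,p+y)\ge\mathcal L(x,y^*)-|v'|d\ge f_*+\tfrac\mu2|x-x^*|^2-|v'|d .$$

Strong convexity also gives $\min\mathcal L(\cdot,p+y)\ge\mathcal L(x,p+y)-|v|^2/(2\mu)$. Therefore

$$\psi(p+y)+\tfrac\mu2|x-x^*|^2\le|v|^2/(2\mu)+|v'|d. \tag{13}$$

In case (a), put $\mu_0=\min\{\mu,\nu\}$ and use $|v'|d\le|v'|^2/\mu_0+\mu_0d^2/4$. Then (13) gives $\rho(z,\mathcal Z_p^*)\le2r/\mu_0$.

In case (b), $\psi$ is convex and piecewise quadratic. Li's global error bound [17] states that $\rho(\cdot,\mathcal Y^*)\le c_1(\psi+\sqrt\psi)$ on $\mathbf R^m_+$ for some $c_1$. The set $\mathcal Y^*$ is a polyhedron, and the constant in Hoffman's bound [18] does not depend on the right-hand side. Hence $d\le c_2\rho(p+y,\mathcal Y^*)$ with $c_2$ independent of $p$. Putting $c=c_1c_2$, we obtain from (13)

$$d\le c\left(r^2/(2\mu)+rd+r/\sqrt{2\mu}+\sqrt{rd}\right).$$

Let $r\le1/(4c)$. Then $crd\le d/4$ and $c\sqrt{rd}\le d/4+c^2r$, so $d=O(r)$. By (13), also $|x-x^*|=O(r)$. This is (11) with constants independent of $p$. ∎

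**Theorem 3.** *Let $f$ be strongly convex, let the problem be uniformly $(\gamma,R)$-regular, and let $\rho((x^0,0),\mathcal Z^*)\le R$. Suppose that we know a point $\tilde x$ and numbers $\alpha,\sigma>0$ such that $s=(b-A\tilde x)/\alpha$ satisfies $s_i\ge1$ for all $i$ and $|s|\le\sigma$. Then a point within distance $\varepsilon$ of $x^*$ can be found with*

$$O\!\left((1+\kappa)\log^{3/2}(2\sigma)\,\lceil\log_2(R/\varepsilon)\rceil\right)$$

*aggregates and proximal steps, while storing $O(\log 2\sigma)$ vectors of $\mathbf R^n$. The implied constants are absolute.*

**Proof.** Let $K$ be the least positive integer with $(K+1)^3\sigma^2\le2^K$. Then $K=O(\log2\sigma)$.

The algorithm works in cycles. A cycle starts with a safe $p$, a point $x$ and a number $R'\le R$ such that $\rho((x,0),\mathcal Z_p^*)\le R'$. Initially $p=0$, $x=x^0$ and $R'=R$.

Make $K$ steps of the method of Theorem 2 on the shifted problem, starting at $x$. By that theorem and (4), there is $(x^*,\bar y)\in\mathcal Z_p^*$ with

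$$|z^K-(x^*,\bar y)|\le\delta:=\sqrt{K+1}\,2^{-K}R' .$$

Define

$$q=\sum_{j=0}^{K-1}[u_K^j-\delta s]_+ .$$

Each vector $u_K^j-\delta s$ is a known positive multiple of the residual at a convex combination of $x^{j+1},\dots,x^K$ and $\tilde x$. Thus $A^Tq$ is obtained from $K$ aggregates.

If $q_i>0$, at least one term of $y_i^K$ has been reduced by $\delta s_i\ge\delta$, so $q_i\le y_i^K-\delta\le\bar y_i$. Therefore $q\le\bar y$. It follows that $p+q$ is safe and that $(x^*,\bar y-q)\in\mathcal Z^*_{p+q}$.

Moreover $0\le y^K-q\le K\delta s$. Since $\sigma\ge1$, this gives

$$\rho((x^K,0),\mathcal Z_{p+q}^*)\le\delta(1+K\sigma)\le(K+1)^{3/2}\sigma2^{-K}R'\le2^{-K/2}R' .$$

We discard all tails and start the next cycle with $p+q$, $x^K$ and $2^{-K/2}R'$.

A cycle uses at most $(32\kappa+2)K^{5/2}$ operations of each kind and stores $O(K)$ vectors. Put $\ell=\lceil\log_2(R/\varepsilon)\rceil$. If $\ell\le K$, we stop after $\ell$ steps of the first cycle. Otherwise $\lceil2\ell/K\rceil\le3\ell/K$ cycles suffice. In both cases the count is at most $(96\kappa+6)K^{3/2}\ell$. ∎

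**Remark.** If the slacks at $\tilde x$ are within a factor polynomial in $m$ of one another, one can take $\log2\sigma=O(\log 2m)$. The memory is then $O(n\log2m)$ numbers for every accuracy.

## 5 Nonlinear constraints

Replace (2) by $g(x)\le0$, where $g:\mathbf R^n\to\mathbf R^m$ has convex differentiable components. The constraints are now accessible only through the gradient of $\varphi=\frac12|[g]_+|^2$. In the residual $r$ and in Definition 1, $g(x)$ and $g'(x)$ take the places of $Ax-b$ and $A$.

The new difficulty is that different tails linearize $g$ at different points. We therefore keep all tails in a small ball and give successive iterates geometrically decreasing weights. Either an iterate leaves the ball, which already means progress, or the implicit multiplier becomes twice as accurate.

**Theorem 4.** *Let the problem have a KKT point and be $(\gamma,R)$-regular. Let $\rho(x^0,\mathcal X^*)\le R$, and let $|y^*|\le R$ for all $y^*\in\mathcal Y^*$. Suppose that $g'$ is $L$-Lipschitz on $\mathbf R^n$ in the operator norm, and that $|g'|\le M$ on $\Omega=\{x:\rho(x,\mathcal X^*)<4R\}$, where $M>0$.*

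*Given these constants and $0<\varepsilon<R$, one can find a point within distance $\varepsilon$ of $\mathcal X^*$ using a number of proximal steps and gradients of $\varphi$ that is bounded by an absolute polynomial in*

$$\kappa=\gamma M,\qquad\lambda=\gamma LR,\qquad J=\lceil\log_2(R/\varepsilon)\rceil+1 .$$

**Proof.** Put $\theta=(400(1+J\lambda))^{-2}$. We describe a *round*. It receives a point $c$ and a number $\delta\in(\varepsilon,R]$ with $\rho(c,\mathcal X^*)\le\delta$. It returns a point $x^+$ with

$$\rho(x^+,\mathcal X^*)\le(1-\theta^2/8)\delta. \tag{14}$$

Thus $\lceil8\theta^{-2}J\rceil$ rounds suffice.

*Description of a round.* Put $\zeta=\theta\delta$ and $\eta=\theta\zeta/(10(1+J\kappa))$. We keep a number $d$ and a list of pairs $(T_j,a^j)\in\mathbf R_+\times\mathbf R^n$. Initially $d=R$, and the list consists of the pair $(0,c)$.

In one step we set

$$\beta=\frac{d}{16\gamma\zeta},\qquad t=\frac{64\gamma d}{\zeta},\qquad Q(x)=\frac1t\sum_j(T_j+t)^2\varphi\!\left(\frac{T_ja^j+tx}{T_j+t}\right).$$

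We compute a point $x^+\in\Omega$ within distance $\eta$ of the minimizer $\hat x$ of $f(x)+\frac\beta2|x-c|^2+Q(x)$. If $|x^+-c|>\zeta$ or $d\le\delta$, the round returns $x^+$. Otherwise we replace every pair by

$$\left(T_j+t,\ \frac{T_ja^j+tx^+}{T_j+t}\right),$$

append the pair $(0,c)$, halve $d$ and repeat.

At every step $\delta/2<d\le R$. Hence a round has at most $J$ steps, and the list has at most $J$ pairs.

Put $u^j=T_jg(a^j)$, $v^j=[u^j]_+$ and $y=\sum_jv^j$. We show by induction that before every step

$$|a^j-c|\le\zeta\ \text{ for all }j,\qquad\rho(y,\mathcal Y^*)\le d. \tag{15}$$

This holds initially.

*The basic inequality.* Let $x^*\in\mathcal X^*$ and $y^*\in\mathcal Y^*$ be nearest to $c$ and $y$, respectively. Define

$$\hat a^j=\frac{T_ja^j+t\hat x}{T_j+t},\qquad\hat u^j=(T_j+t)g(\hat a^j),\qquad\hat v^j=[\hat u^j]_+,\qquad\hat y=\sum_j\hat v^j .$$

Put also $\Delta=|\hat x-c|$ and $S^2=\sum_j|\hat v^j-v^j|^2$.

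Split $y^*=\sum_jq^j$ coordinatewise as follows. If $y_i^*<y_i$, scale all $v_i^j$ by $y_i^*/y_i$. Otherwise keep them, and add the excess $y_i^*-y_i$ to the pair with $T_j=0$. Then $0\le q^j\le y^*$, we have $q_i^j=0$ wherever $u_i^j<0$, and $\sum_j|q^j-v^j|^2\le|y^*-y|^2\le d^2$. Consequently

$$\sum_j\langle\hat v^j-q^j,\hat u^j-u^j\rangle\ge\sum_j\langle\hat v^j-q^j,\hat v^j-v^j\rangle\ge\tfrac12(S^2-d^2). \tag{16}$$

The optimality condition for $\hat x$ reads

$$\beta(c-\hat x)-\sum_jg'(\hat a^j)^T\hat v^j\in\partial f(\hat x). \tag{17}$$

Bound $g(a^j)$ and $g(x^*)$ from below by the linearization of $g$ at $\hat a^j$. Adding the two bounds with weights $T_j$ and $t$, and using $g(x^*)\le0$, we get

$$t\,g'(\hat a^j)(\hat x-x^*)\ge\hat u^j-u^j. \tag{18}$$

The vector $\Gamma^j=u^j+tg(\hat x)-\hat u^j$ is nonnegative by convexity. Since $g'$ is Lipschitz,

$$|\Gamma^j|\le\frac L2\,\frac{T_jt}{T_j+t}\,|\hat x-a^j|^2\le\frac{Lt}2(\Delta+\zeta)^2 .$$

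The saddle point inequality gives

$$t(f(\hat x)-f_*)\ge-t\langle y^*,g(\hat x)\rangle=-\sum_j\langle q^j,\hat u^j-u^j+\Gamma^j\rangle .$$

Now apply the subgradient inequality for (17) at $x^*$, and use (18) and (16). The result is

$$2t\beta\langle c-\hat x,\hat x-x^*\rangle\ge S^2-d^2-JLRt(\Delta+\zeta)^2 .$$

Here $t\beta=4d^2/\zeta^2$ and $JLR/\beta\le32J\lambda\theta\le1/100$. Dividing by $t\beta$, we obtain

$$|\hat x-x^*|^2+0.98\,\Delta^2+\frac{\zeta^2S^2}{4d^2}\le|c-x^*|^2+0.27\,\zeta^2. \tag{19}$$

*First case: $|x^+-c|>\zeta$.* Then $\Delta\ge0.9\zeta$, and (19) gives $|\hat x-x^*|^2\le\delta^2-\zeta^2/2$. Hence $|\hat x-x^*|\le(1-\theta^2/4)\delta$. Since $\eta\le\theta^2\delta/8$, inequality (14) holds.

*Second case: $|x^+-c|\le\zeta$.* Then $\Delta\le1.1\zeta$. Since $|c-x^*|^2-|\hat x-x^*|^2\le2\delta\Delta$, inequality (19) gives $S\le4d/\sqrt\theta$. We estimate the KKT residual of $\hat z=(\hat x,\hat y)$.

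First, $\rho(g(\hat x),N(\hat y))\le S/t$. To see this, consider a coordinate $i$.

- If $g_i(\hat x)>0$, then $tg_i(\hat x)=\hat v_i^j-v_i^j$ for the pair with $T_j=0$.
- If $g_i(\hat x)\le0$ and $\hat y_i=0$, the coordinate contributes nothing.
- If $g_i(\hat x)\le0$ and some $\hat v_i^j>0$, then $\Gamma^j\ge0$ gives $t|g_i(\hat x)|\le v_i^j-\hat v_i^j$.

Next, $|\hat x-\hat a^j|\le2.1\zeta$ and $|\hat v^j|\le|y|+S\le6R/\sqrt\theta$. Replacing $g'(\hat a^j)$ by $g'(\hat x)$ in (17), we find

$$\gamma r(\hat z)\le\frac{\gamma S}t+\gamma\beta\Delta+\frac{12.6\,J\lambda\zeta}{\sqrt\theta}\le\left(\frac{\sqrt\theta}8+\frac{1.1}{16}+\frac{25.2}{400}\right)d\le\frac d4 .$$

By regularity, $\rho(\hat z,\mathcal Z^*)\le d/4$.

If $d\le\delta$, then $\rho(x^+,\mathcal X^*)\le d/4+\eta\le\delta/2$, and (14) holds. Otherwise the round continues. The new vector $y$ differs from $\hat y$ by at most $JtM\eta\le6.4\,\theta d\le d/4$. The new points $a^j$ stay within distance $\zeta$ of $c$. This is (15) with $d/2$ in place of $d$.

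*Cost of a step.* By (19), $\Delta\le1.2\delta$, so the closed ball of radius $\Delta$ about $\hat x$ lies in $\Omega$. On $\Omega$ we have $|[g]_+|\le4MR$. Hence $\nabla Q$ is Lipschitz there, with constant $\Lambda=Jt(M^2+4MLR)$.

The map $x\mapsto x-\nabla Q(x)/\Lambda$ is nonexpansive on the open convex set $\Omega$, because its derivative is almost everywhere symmetric with eigenvalues in $[0,1]$. Compose it with the proximal mapping of $(f+\frac\beta2|\cdot-c|^2)/\Lambda$. The composition fixes $\hat x$ and contracts distances by the factor $(1+\beta/\Lambda)^{-1}$.

Started at $c$, its iterates stay in the ball. They reach accuracy $\eta$ after $\lceil(1+\Lambda/\beta)\ln(2\delta/\eta)\rceil$ iterations, each of which uses one proximal step and at most $J$ gradients of $\varphi$. Since

$$\Lambda/\beta=1024J(\kappa^2+4\kappa\lambda),\qquad\delta/\eta=10(1+J\kappa)/\theta^2,$$

the total count is polynomial in $\kappa$, $\lambda$ and $J$. ∎

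## 6 Examples

*The full average alone is not enough.* Keeping only the term $j=0$ of $P_k$ is the direct analogue of the known scheme for equations. Apply this scheme with $\tau=1$ and $x^0=-1$ to the problem

$$\min\ \tfrac12(x-c)^2\quad\text{subject to }x\le0,\qquad 0<c\le1.$$

Here $x^*=0$ and $\psi(y)=\frac12(y-c)^2$. By the Assertion, the problem is $(2,\sqrt2)$-regular for every such $c$.

As long as the partial sums $x^1+\dots+x^l$ are nonpositive, the penalty is inactive and $x^l=c-(1+c)2^{-l}$. These sums are at most $lc-1/2$. For a given $k$, the choice $c=1/(2k)$ therefore gives

$$x^k\ge\frac1{2k}-2^{1-k}.$$

With all tails present, Theorem 1 gives $|x^k|\le\sqrt2\,(4/5)^{k/2}$ for every $c$.

*The factor $\kappa$ is necessary.* Let $f=0$ on $\mathbf R^n$, and write a nonsingular system $Bx=h$ as two systems of inequalities with multipliers $y^+$ and $y^-$. Then

$$r^2(z)\ge|B^T(y^+-y^-)|^2+|Bx-h|^2\ge\rho^2(z,\mathcal Z^*)/|B^{-1}|^2 .$$

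So we may take $\kappa=\sqrt2\,|B|\,|B^{-1}|$.

An aggregate costs one product with $B$ and one with $B^T$. In sufficiently high dimension, any algorithm needs $\Omega(\kappa\log(1/\varepsilon))$ such products to solve the worst system to relative accuracy $\varepsilon$ [19]. Thus the linear dependence on $\kappa$ in Theorem 2 cannot be improved, even by methods that use multipliers.

## 7 Conclusions

Under the KKT error bound, slow convergence is not inherent in the aggregation of inequalities. For linear constraints, aggregates at tail averages reproduce the contraction factor of the proximal method of multipliers, and their number is optimal up to a power of $\log(1/\varepsilon)$. For smooth convex constraints with bounded multipliers, polylogarithmically many penalty gradients suffice.

We have not determined whether the exponent $5/2$ in Theorem 2 can be reduced to $1$ without the additional hypotheses of Theorem 3. The polynomial in Theorem 4 has not been optimized, and the methods have not been tested numerically.

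## References

[1] Yu. M. Ermoliev, A. V. Kryazhimskii and A. Ruszczyński, Constraint aggregation principle in convex optimization, Math. Programming, 76 (1997), pp. 353–372.

[2] M. Davidson, Proximal point mappings and constraint aggregation principle, working paper WP-96-102, IIASA, Laxenburg, 1996.

[3] C. H. J. Pang, First order constrained optimization algorithms with feasibility updates, arXiv:1506.08247, 2015.

[4] M. Li, P. Grigas and A. Atamtürk, New penalized stochastic gradient methods for linearly constrained strongly convex optimization, arXiv:2202.07155, 2022.

[5] J. Cao, R. Jiang, E. Yazdandoost Hamedani and A. Mokhtari, An accelerated gradient method for convex smooth simple bilevel optimization, arXiv:2402.08097, 2024.

[6] J.-L. Goffin, On convergence rates of subgradient optimization methods, Math. Programming, 13 (1977), pp. 329–347.

[7] R. T. Rockafellar, Augmented Lagrangians and applications of the proximal point algorithm in convex programming, Math. Oper. Res., 1 (1976), pp. 97–116.

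[8] F. J. Luque, Asymptotic convergence analysis of the proximal point algorithm, SIAM J. Control Optim., 22 (1984), pp. 277–293.

[9] D. Applegate, O. Hinder, H. Lu and M. Lubin, Faster first-order primal-dual methods for linear programming using restarts and sharpness, Math. Programming, 201 (2023), pp. 133–184.

[10] Y. Malitsky, The primal-dual hybrid gradient method reduces to a primal method for linearly constrained optimization problems, arXiv:1706.02602, 2017.

[11] D. V. Lindley, The theory of queues with a single server, Proc. Cambridge Philos. Soc., 48 (1952), pp. 277–289.

[12] Yu. Nesterov, Primal-dual subgradient methods for convex problems, Math. Programming, 120 (2009), pp. 221–259.

[13] E. Hazan and C. Seshadhri, Efficient learning algorithms for changing environments, Proc. 26th International Conference on Machine Learning, 2009.

[14] J. Eckstein, Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming, Math. Oper. Res., 18 (1993), pp. 202–226.

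[15] S. M. Robinson, Some continuity properties of polyhedral multifunctions, Math. Programming Study, 14 (1981), pp. 206–214.

[16] A. Beck, First-Order Methods in Optimization, SIAM, Philadelphia, 2017.

[17] W. Li, Error bounds for piecewise convex quadratic programs and applications, SIAM J. Control Optim., 33 (1995), pp. 1510–1529.

[18] A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[19] M. Dereziński, E. N. Epperly and R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842, 2026.
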